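# A Sharp Calculus for Arbitrary Policy Interventions in Max-Linear Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Max-linear Bayesian networks (MLBNs) satisfy more conditional independence statements than $d$-separation predicts. The $\sigma^*$-calculus of Sierau, Nowell and Ay uses this to identify additional causal effects, but only for interventions after which the model is still Markov to $*$-separation. We remove this restriction. We introduce a separation criterion for networks that combine max-linear and arbitrary mechanisms, with $d$- and $*$-separation as its extreme cases, and derive a calculus from it. For any fixed policies the rules hold for almost all edge weights, and under a condition on atoms they hold for all weights. Each rule is sharp: when its graphical condition fails, suitable policies violate its conclusion on an open set of weights. The conditions can be tested in linear time. The calculus identifies effects that $\sigma^*$-calculus cannot derive, already with three observed variables. We also show that the third rule of $\sigma^*$-calculus fails for exceptional weights, and we correct it.

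## 1 INTRODUCTION

A *max-linear Bayesian network* (MLBN) [Gissibl and Klüppelberg, 2018] is a structural causal model (SCM) on a directed acyclic graph (DAG) with equations

$$X_v=\bigvee_{j\in \mathrm{pa}(v)}c_{jv}X_j\vee\epsilon_v. \tag{1.1}$$

Here $\vee$ is the maximum, the weights are positive, and the innovations $\epsilon_v\ge0$ are independent and atom-free. Améndola et al. [2022] proved that paths with two or more colliders carry no dependence in such a model. The resulting criterion is called *$*$-separation*.

The work closest to ours is that of Sierau et al. [2026]. They replace $d$-separation by $*$-separation in the $\sigma$-calculus of Correa and Bareinboim [2020], and show that the resulting *$\sigma^*$-calculus* derives more identifying expressions. Their theorem assumes that every intervened model is Markov to $*$-separation, which they ensure by taking max-linear policies. This leaves out, for example, a reservoir that releases water when a gauge passes a threshold. In their Section 6.1 they ask for rules under weaker assumptions and suggest working with the structural equations. They also observe that the usual proof by regime indicators would need a Markov property for mixtures of MLBNs, and that none is known.

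We prove such a Markov property and use it to find the exact graphical condition for each rule. This gives something new even for max-linear interventions.

**Example 1.1.** Consider an MLBN with observed nodes $1,2,3$, hidden nodes $l_{1,2},l_{1,3}$, and edges

$$1\to2\to3,\qquad 1\leftarrow l_{1,2}\to2,\qquad 1\leftarrow l_{1,3}\to3.$$

We ask for the law of $X_3$ after $\epsilon_2$ is replaced by an innovation with a heavier tail. Adjusting for $X_1$ opens the path $2\leftarrow l_{1,2}\to1\leftarrow l_{1,3}\to3$. This path has only one collider, so both $d$- and $*$-separation forbid the adjustment. We will show that the adjustment is nevertheless correct.

Our first main result is the following.

**Theorem 4.1 (informal).** *There are three graphical rules, the $\sigma^\diamond$-calculus, which hold for arbitrary policy interventions in an MLBN for almost all weights. Under a condition on atoms they hold for all weights. The graphical condition of each rule is also necessary, and it can be checked in linear time.*

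Example 1.1 leads to the second.

**Theorem 5.2.** *There is a causal effect in an MLBN with three observed nodes for which $\sigma^\diamond$-calculus yields an identifying expression and $\sigma^*$-calculus yields none.*

Section 2 fixes the setting. Section 3 gives a counterexample to the third $\sigma^*$-rule and introduces the new criterion. Section 4 develops the calculus, Section 5 applies it, and Section 6 discusses its limits. The longer proofs are in the appendices.

## 2 PRELIMINARIES

Let $\mathcal G=(V,E)$ be a finite DAG with a fixed topological order, and let $O\subseteq V$ be the observed nodes. We write $\mathrm{An}(K)$ for $K$ together with its ancestors. A *path* has distinct nodes and may traverse edges in either direction. An interior node is a *collider* if both adjacent edges of the path point into it.

### 2.1 SEPARATION CRITERIA

Let $A,B,K$ be disjoint. A path is *$d$-connecting* given $K$ if its colliders lie in $\mathrm{An}(K)$ and its other nodes lie outside $K$. It is *$*$-connecting* if, in addition, it has at most one collider. We write $(A\perp_d B\mid K)$ or $(A\perp_* B\mid K)$ when no path of the respective kind joins $A$ to $B$.

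### 2.2 POLICY INTERVENTIONS

A *policy intervention* $\sigma_Z$ replaces the equation of each $z\in Z$ by a non-negative measurable function of a new parent set and independent noise. The new parents may include new hidden nodes without parents. To record which parts of the model are still max-linear, we use two kinds of edge.

**Definition 2.1 (Policy network).** Let each edge of $\mathcal G$ be *solid* or *dashed*. Two nodes may be joined by one edge of each kind. Write $\mathrm{sp}(v)$ and $\mathrm{dp}(v)$ for the solid and dashed parents of $v$. A *policy network* on $\mathcal G$ is given by

$$X_v=\bigvee_{j\in\mathrm{sp}(v)}c_{jv}X_j\vee\epsilon_v,\qquad \epsilon_v=g_v(\mathbf X_{\mathrm{dp}(v)},\xi_v), \tag{2.1}$$

where $c_{jv}>0$, the $g_v$ are measurable with values in $[0,\infty)$, and the $\xi_v$ are independent and uniform on $(0,1)$. A node $v$ is *diffuse* if $g_v(y,\xi_v)$ is atom-free for every $y$.

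An MLBN is a policy network whose edges are all solid and whose nodes are all diffuse. Every policy intervention in an MLBN gives a policy network, since we may draw all edges into the intervened nodes as dashed. If a policy changes only an innovation, the original edges can stay solid.

To compare $(\sigma_W,\sigma_Z)$ with $(\sigma_W,\sigma_Z')$, we *represent them on $\mathcal G$* as two policy networks with the same weights and the same functions $g_v$ for $v\notin Z$. This is possible whenever the union of the two post-intervention graphs is acyclic, which is also assumed in Lemma B.3 of Sierau et al. [2026].

We write $P(\mathbf X_A\mid \mathbf X_K;\sigma)\doteq P(\mathbf X_A\mid \mathbf X_K;\sigma')$ if a single Markov kernel is a version of both conditional distributions (compare Forré [2021]). This implies equality outside the union of a $P^\sigma$-null set and a $P^{\sigma'}$-null set, which is the notion used by Sierau et al.

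### 2.3 RULES OF $\sigma^*$-CALCULUS

Let $\mathcal G_{\underline Z}$ and $\mathcal G_{\overline Z}$ arise by deleting the edges out of $Z$ and into $Z$, respectively. Put $Z(B)=Z\setminus \mathrm{An}(B)$. Theorem 4.1 of Sierau et al. [2026] asserts the following when all models involved are Markov to $*$-separation.

1. If $(A\perp_*B\mid C)$ in the post-intervention graph, then $\mathbf X_B$ may be dropped from $P(\mathbf X_A\mid\mathbf X_B,\mathbf X_C;\sigma_Z)$.
2. If $(A\perp_*Z\mid B)$ in $\mathcal H_{\underline Z}$ for both post-intervention graphs $\mathcal H$, then $P(\mathbf X_A\mid \mathbf X_Z,\mathbf X_B)$ is the same under $(\sigma_W,\sigma_Z)$ and $(\sigma_W,\sigma_Z')$.
3. If $(A\perp_*Z\mid B)$ in $\mathcal H_{\overline{Z(B)}}$ for both graphs, then the same is true of $P(\mathbf X_A\mid\mathbf X_B)$.

## 3 CONDITIONAL INDEPENDENCE IN INTERVENED MLBNS

### 3.1 CHALLENGES DUE TO TIES

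In an MLBN, an atom in the ratio of two variables shows that a single innovation produced both values. A policy can produce the same ratio by another route. This causes trouble even when the policy is max-linear.

**Example 3.1 ($\sigma^*$-Rule 3 can fail).** Take the MLBN on

$$1\to4\leftarrow2\to5\leftarrow3$$

with unit weights and standard exponential innovations, whose distribution function we call $\Phi$. Let $\sigma_3$ leave the model unchanged, and let $\sigma_3'$ set $X_3=X_4\vee\epsilon_3$. Both models are MLBNs.

For $Z=\{3\}$ and $B=\{4,5\}$ we have $Z(B)=\emptyset$. Moreover, $(1\perp_*3\mid B)$ in both graphs: the displayed path has two colliders, and the new path $1\to4\to3$ is blocked. So the hypotheses of $\sigma^*$-Rule 3 hold with $A=\{1\}$.

Under $\sigma_3$, the event $X_4=X_5$ almost surely means that $\epsilon_2$ is the largest of the five innovations. Under $\sigma_3'$, it means that one of $\epsilon_1,\epsilon_2,\epsilon_4$ is the largest. On the diagonal, the two laws of $(X_4,X_5)$ are therefore $\Phi^4\,d\Phi$ and $3\Phi^4\,d\Phi$, which have the same null sets. However, for almost every $x$,

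$$P(X_1=x\mid X_4=X_5=x;\sigma_3)=0,\qquad P(X_1=x\mid X_4=X_5=x;\sigma'_3)=\tfrac13 .$$

No union of null sets removes this discrepancy.

The step that fails in Sierau et al. [2026] is Corollary B.4. It transfers an equality outside a union of null sets from a larger conditioning set to a smaller one. Here, on the diagonal, $X_3<X_4$ under $\sigma_3$ and $X_3=X_4$ under $\sigma_3'$. The equality given $(X_3,X_4,X_5)$ is thus vacuous there.

### 3.2 A SEPARATION CRITERION FOR POLICY NETWORKS

**Definition 3.2 ($\diamond$-Separation).** Fix $K\subseteq V$. A *tail* is a directed path whose last node, and no other node, lies in $K$. A single node of $K$ counts as a tail. An edge that starts some tail is *soft* if it starts a tail containing a dashed edge, and *rigid* otherwise.

A path is *$\diamond$-connecting* given $K$ if it is $d$-connecting given $K$ and has a soft edge between any two of its colliders. We write $(A\perp_\diamond B\mid K)$ if no such path joins $A$ to $B$.

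If all edges are solid, this is $*$-separation. If all are dashed, it is $d$-separation. In general, a policy can open a path on which it does not lie.

**Example 3.3.** Take the solid path $1\to4\leftarrow2\to6\to5\leftarrow3$ and add a node $7$ with a single dashed parent. Let $K=\{4,5,7\}$. If the parent is $2$, then $(1\perp_\diamond3\mid K)$. If the parent is $6$, the edge $2\to6$ is soft and the path is $\diamond$-connecting. Neither $d$- nor $*$-separation distinguishes these cases.

**Definition 3.4.** A policy network is *regular for $K$* if every node that lies on a tail with at least one edge, all of whose edges are solid, is diffuse.

In particular, regularity puts no restriction on a node of $K$ whose incoming edges are all dashed.

**Theorem 3.5.** *Let $A,B,K\subseteq V$ be disjoint.*

1. *If $(A\perp_\diamond B\mid K)$, then $\mathbf X_A\perp\!\!\!\perp \mathbf X_B\mid \mathbf X_K$ in every policy network on $\mathcal G$ that is regular for $K$.*
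2. *If $(A\perp_\diamond B\mid K)$, then for arbitrary fixed functions $g_v$ the same independence holds for Lebesgue-almost every weight vector.*
3. *If $(A\perp_\diamond B\mid K)$ fails, there are functions $g_v$ making all nodes diffuse, and a non-empty open set of weight vectors, for which the independence fails.*
4. *The statement $(A\perp_\diamond B\mid K)$ can be decided in time $O(|V|+|E|)$.*

*Proof.* See Appendix B. $\square$

The proof uses the upper bounds and hitting classes that Wang and Stoev [2011] introduced for max-linear models with independent factors. Their formula for conditional laws does not apply here, because the $\epsilon_v$ in (2.1) are dependent and need not have densities.

**Remark 3.6.** An atomic intervention produces a constant node without parents. Moving such a node into $K$ changes no conditional law and creates no connecting path. Atomic interventions can therefore be ignored when checking regularity in part 1.

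## 4 A SHARP $\sigma$-CALCULUS FOR MLBNS

A mixture of two interventions represented on $\mathcal G$ is again a policy network. We can therefore use the regime indicators of Pearl [1995] and Dawid [2002]. Let $\mathcal G_F$ be $\mathcal G$ with a new node $F$ and a dashed edge from $F$ to each node of $Z$.

**Theorem 4.1 (Rules of $\sigma^\diamond$-calculus).** *Let $\sigma=(\sigma_W,\sigma_Z)$ and $\sigma'=(\sigma_W,\sigma'_Z)$ be represented on $\mathcal G$. Consider the following rules, where the three sets in each separation statement are disjoint.*

**$\sigma^\diamond$-Rule 1**
$P(\mathbf X_A\mid\mathbf X_B,\mathbf X_C;\sigma)=P(\mathbf X_A\mid\mathbf X_C;\sigma)$ if $(A\perp_\diamond B\mid C)$ in $\mathcal G$.

**$\sigma^\diamond$-Rule 2**
$P(\mathbf X_A\mid\mathbf X_Z,\mathbf X_B;\sigma)\doteq P(\mathbf X_A\mid\mathbf X_Z,\mathbf X_B;\sigma')$ if $(A\perp_\diamond F\mid Z\cup B)$ in $\mathcal G_F$.

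**$\sigma^\diamond$-Rule 3**
$P(\mathbf X_A\mid\mathbf X_B;\sigma)\doteq P(\mathbf X_A\mid\mathbf X_B;\sigma')$ if $(A\perp_\diamond F\mid B)$ in $\mathcal G_F$.

*Each rule has the following properties.*

1. *It holds for all weights if the networks involved are regular for its conditioning set.*
2. *For arbitrary fixed policies and innovation laws, it holds for almost all weights of the solid edges.*
3. *If its separation statement fails, there are diffuse choices of the functions $g_v$ for which its conclusion fails on a non-empty open set of weights.*
4. *Its separation statement can be decided in linear time.*

*Proof.* For Rule 1 this is Theorem 3.5. For Rules 2 and 3, let $K$ be the conditioning set. Define a policy network on $\mathcal G_F$ in which $X_F$ is uniform on $(0,1)$. Each $z\in Z$ uses its function under $\sigma$ if $X_F<1/2$, and its function under $\sigma'$ otherwise. This network is regular for $K$ if the two given networks are.

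In cases 1 and 2, Theorem 3.5 gives $\mathbf X_A\perp\!\!\!\perp X_F\mid\mathbf X_K$. A version of $P(\mathbf X_A\mid\mathbf X_K)$ in the mixture is then also a version conditionally on $X_F<1/2$ and on $X_F\ge1/2$. These two conditional laws are those under $\sigma$ and $\sigma'$.

For part 3, apply Proposition B.1 to $A$, $\{F\}$ and $K$ in $\mathcal G_F$. In the resulting network, $X_F$ acts on its children only through a fair bit, and $\mathbf X_A$ is not independent of this bit given $\mathbf X_K$. The two values of the bit give two networks on $\mathcal G$ that differ only on $Z$ and have no common version of $P(\mathbf X_A\mid \mathbf X_K)$. Part 4 follows from Theorem 3.5. $\square$

The theorem frees the $\sigma^*$-rules from their assumption on the policies $\sigma_Z,\sigma_Z'$, and it corrects the third rule.

**Corollary 4.2.** *Suppose the model under $\sigma_W$ is an MLBN. Let $\sigma_Z,\sigma_Z'$ be arbitrary policies whose post-intervention graphs have an acyclic union, and compute $Z(B)$ in this union. Then $\sigma^*$-Rule 2 holds for all weights, and $\sigma^*$-Rule 3 holds for almost all weights of the edges not pointing into $Z$. Both hold in the sense of $\doteq$.*

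*Proof.* See Appendix C. $\square$

**Remark 4.3.** Example 3.1 shows that the exceptional weights in Theorem 4.1(2) and Corollary 4.2 cannot be avoided.

The counterexamples in part 3 have bounded innovations, but this is inessential. Replace each innovation, with probability $\eta$, by an independent exponential variable. As $\eta\to0$, the laws converge in total variation. Total variation limits preserve conditional independence [Lauritzen, 2024, Theorem 1]. So at each weight vector in the open set, the failure persists for small $\eta$.

## 5 $\sigma^\diamond$-CALCULUS IS STRICTLY STRONGER THAN $\sigma^*$-CALCULUS

Suppose a policy changes only the innovation of a node. Then an adjustment set has to block only the back-door paths without colliders.

**Proposition 5.1.** *Consider an MLBN whose innovations have support $[0,\infty)$. Let $A,B,\{z\}\subseteq O$ be disjoint, where $B$ contains no descendant of $z$. Let $\Phi$ be the distribution function of $\epsilon_z$. Let $\sigma$ redraw $\epsilon_z$ from a distribution function $\Gamma(\cdot\mid\mathbf X_B)$ whose law is absolutely continuous with respect to that of $\Phi$.*

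*Suppose $B$ meets every collider-free path from $z$ to $A$ that begins with an edge into $z$. Then*

$$P(\mathbf X_A;\sigma)=\iint P(\mathbf X_A\mid x_z,\mathbf x_B)\,P(dx_z\mid\mathbf x_B;\sigma)\,P(d\mathbf x_B), \tag{5.1}$$

*where, for $t>0$,*

$$P(X_z\le t\mid\mathbf x_B;\sigma)=P(X_z\le t\mid \mathbf x_B)\,\frac{\Gamma(t\mid\mathbf x_B)}{\Phi(t)}. \tag{5.2}$$

*If also $\mathrm{pa}(z)\subseteq\mathrm{An}(B)$, then*

$$\Phi(t)=\lim_{s\downarrow0}P(X_z\le t\mid X_b\le s\text{ for all }b\in B). \tag{5.3}$$

*In that case the effect is determined by $P(\mathbf X_O)$ and $\Gamma$.*

*Proof.* Keep the original edges solid and add dashed edges from $B$ and $F$ to $z$. Put $K=B\cup\{z\}$. Edges leaving $B$ lie on no tail, so the only soft edge is $F\to z$. A $\diamond$-connecting path from $F$ to $A$ has $z$ as a collider and therefore has no other collider. Its part after $z$ begins with an edge into $z$, is collider-free and avoids $B$. This is excluded by assumption.

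All nodes are diffuse, so Rule 2 gives a common version of $P(\mathbf X_A\mid X_z,\mathbf X_B)$. The joint law of the innovations under $\sigma$ is absolutely continuous with respect to their natural law. Hence any observational version may be used. The law of $\mathbf X_B$ is unchanged, and (5.1) follows.

Put $M=\bigvee_{j\in\mathrm{pa}(z)}c_{jz}X_j$. In both regimes $(M,\mathbf X_B)$ has the same law, and $\epsilon_z$ is independent of $M$ given $\mathbf X_B$. The two conditional distribution functions of $X_z$ are thus $P(M\le t\mid\mathbf x_B)\Phi(t)$ and $P(M\le t\mid\mathbf x_B)\Gamma(t\mid\mathbf x_B)$. This gives (5.2).

If $\mathrm{pa}(z)\subseteq \mathrm{An}(B)$, then $M\le\gamma\bigvee_{b\in B}X_b$ for a constant $\gamma>0$. The conditioning event in (5.3) has positive probability and is independent of $\epsilon_z$. For $s<t/\gamma$ it forces $M\le t$, so the conditional probability equals $\Phi(t)$. $\square$

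For fully observed MLBNs, Gissibl et al. [2021] also recover innovation laws by dividing distribution functions. Formulas (5.2) and (5.3) need no knowledge of the laws or weights of hidden parents, a requirement that Sierau et al. [2026] list among the limitations of their approach.

**Theorem 5.2.** *There is a causal effect in an MLBN with three observed nodes for which $\sigma^\diamond$-calculus yields an identifying expression and $\sigma^*$-calculus yields none.*

*Proof.* In Example 1.1, take $z=2$, $B=\{1\}$ and $A=\{3\}$. Let $\sigma$ replace a standard exponential $\epsilon_2$ by an exponential variable with mean $2$. The only collider-free back-door path is $2\leftarrow1\leftarrow l_{1,3}\to3$, and both parents of $2$ lie in $\mathrm{An}(1)$. Proposition 5.1 therefore identifies $P(X_3;\sigma)$.

The $\sigma^*$-rules act on disjoint sets of observed nodes. With three observed nodes, every non-trivial separation statement conditions on at most one node. For such statements, $*$- and $d$-separation agree (Corollary A.2). A $\sigma^*$-derivation would thus be a $\sigma$-derivation, and hence valid in every SCM on the graph [Correa and Bareinboim, 2020]. We give two SCMs that rule this out.

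Let $l_{1,2},l_{1,3}$ be independent and uniform on $[0,1)$. In both models, set

$$X_1=(l_{1,2}+l_{1,3})\bmod 1,\qquad X_2=M\vee\epsilon_2,\qquad M=-\log\big((X_1-l_{1,2})\bmod1\big).$$

Then $M=-\log l_{1,3}$ is standard exponential, and $(M,\epsilon_2)$ is independent of $X_1$. In the first model let $X_3=\mathbf 1\{X_2=-\log l_{1,3}\}$. In the second let $X_3$ be an independent fair bit.

For two independent variables with the same continuous law, the indicator of which one is larger is a fair bit independent of their maximum. So the two models have the same observational law, and it has a positive density on a product space. They also have the same law of $(X_1,X_2)$ under $\sigma$. But $P(X_3=1;\sigma)$ equals $1/3$ in the first model and $1/2$ in the second. $\square$

## 6 CONCLUDING REMARKS

The additional independence in an MLBN survives general policies in a form that can be read from the graph. Two consecutive colliders block a path unless a soft edge lies between them.

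### 6.1 PRACTICAL LIMITATIONS

In Theorem 4.1(2), the policies are fixed before the weights. A policy with atoms that is tuned to the true weights can create a tie, as in Example 3.1. Regularity excludes this.

Sharpness refers to the class of all networks with the given solid and dashed edges. Particular weights or narrower families of policies may allow further identities. Sharpness is also a statement about each rule separately. We do not claim that every identifiable effect can be derived by a sequence of the rules.

### 6.2 OUTLOOK

Appendix B.3 shows that deciding $\diamond$-connection is equivalent to finding an augmenting path for a matching in a general graph. The structure theory of matchings may therefore help in finding the analogue of C-components that Sierau et al. [2026] ask for.

## A AUXILIARY RESULTS FOR THE PROOF OF THEOREM 3.5

Fix disjoint sets $A,B,K$. A directed path is called *solid* if all its edges are solid.

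### A.1 GRAPH THEORY

Let $R(A)$ be the set of nodes that have a directed path to $A$ avoiding $K$, so that $A\subseteq R(A)$. Define $R(B)$ in the same way.

A *routing* $\rho$ selects, for each node outside $K$ that starts a solid tail, the first edge of one such tail. Following the selected edges always leads to $K$. A *$\rho$-tail* is a tail in which every edge after the last dashed edge belongs to $\rho$. If there is no dashed edge, all its edges must belong to $\rho$.

Any tail can be turned into a $\rho$-tail by replacing its final solid part, possibly changing its endpoint. Every edge of a $\rho$-tail is soft or belongs to $\rho$. For $k\in K$, let $R_\rho(k)$ be the set of nodes that start a $\rho$-tail ending in $k$.

**Lemma A.1.** *The following are equivalent.*

(i) *There is a $\diamond$-connecting path from $A$ to $B$ given $K$.*

(ii) *There is a path from $R(A)$ to $R(B)$, possibly a single node, whose edges are all soft or rigid, and no two of whose rigid edges leave the same node.*

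(iii) *There are a routing $\rho$ and $k_1,\dots,k_m\in K$, with $m\ge0$, such that consecutive sets intersect in the sequence*

$$R(A),\ R_\rho(k_1),\ \dots,\ R_\rho(k_m),\ R(B).$$

*Proof.* (i)$\Rightarrow$(ii). If the path has no collider, it contains a node from which both parts are directed away, and this node lies in $R(A)\cap R(B)$.

Otherwise, remove the longest initial segment directed towards $A$ and the longest final segment directed towards $B$. The remainder joins $R(A)$ to $R(B)$. Each of its edges begins a directed subpath ending in a collider, so it starts a tail. A node with two outgoing edges on the remainder is the top of the segment between two consecutive colliders. One branch of this segment contains a soft edge. The first edge of that branch is then soft too, since we may prepend the intervening edges to a tail that witnesses softness.

(ii)$\Rightarrow$(iii). A rigid edge starts a solid tail, so some routing $\rho$ contains all rigid edges of the path. Each of them starts a $\rho$-tail. A soft edge also starts a $\rho$-tail: take a tail witnessing softness and replace its final solid part. Hence the two ends of each edge of the path lie in a common set $R_\rho(k)$.

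(iii)$\Rightarrow$(i). If $R(A)\cap R(B)\neq\emptyset$, take its last node in the topological order. Directed paths from this node to $A$ and to $B$ that avoid $K$ meet nowhere else. Together they form a connecting path without colliders.

Otherwise, let $Q$ consist of the soft edges and the edges of $\rho$. Each $R_\rho(k)$ is connected by edges of $Q$, so some path in $Q$ joins $R(A)$ to $R(B)$. A shortest one has no interior node in $R(A)\cup R(B)$. Extend it by directed paths to $A$ inside $R(A)$ and to $B$ inside $R(B)$.

The result is a path, and none of its edges leaves a node of $K$. Each collider is the head of an edge of $Q$, so it lies in $\mathrm{An}(K)$. Between any two colliders there is a node with two outgoing edges of $Q$. At most one of them belongs to $\rho$, so the other is soft. $\square$

**Corollary A.2.** *If $|K|\le1$, then $d$-, $*$- and $\diamond$-separation given $K$ coincide.*

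*Proof.* If $K=\{k\}$, then $R_\rho(k)=\mathrm{An}(k)$ for every routing. So for $|K|\le1$, condition (iii) does not depend on which edges are dashed. $\square$

Let $S(v)$ consist of $v$ and all $j\notin K$ that have a solid path to $v$ with no interior node in $K$. For $j\in S(v)$, let $b_{jv}$ be the largest product of weights along such a path, with $b_{vv}=1$. Put

$$D(v)=\bigcup_{i\in \mathrm{dp}(v)\setminus K}S(i).$$

**Observation A.3.** If one of the sets $R(A)$, $R(B)$, $R_\rho(k)$ contains $v$, then it contains $D(v)$. To see this, prepend a solid path to $i$ and the dashed edge $i\to v$ to a path that witnesses the membership of $v$.

### A.2 PROBABILITY THEORY

A *tie* occurs if there are distinct $k,k'\in K$, a node $j\in S(k)\cap S(k')$, and distinct nodes $i\in S(k)$, $i'\in S(k')$ with

$$\frac{b_{ik}\,\epsilon_i}{b_{jk}}=\frac{b_{i'k'}\,\epsilon_{i'}}{b_{jk'}}>0. \tag{A.1}$$

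**Lemma A.4.** *Ties have probability zero in every network that is regular for $K$. For arbitrary fixed $g_v$, they have probability zero for almost every weight vector.*

*Proof.* There are finitely many choices of the five nodes, so fix one. By symmetry, let $i$ come after $i'$ in the topological order.

Since $S(k)\cap K=\{k\}$ and $S(k')\cap K=\{k'\}$, we have $j\notin K$. Hence every member of $S(k)$ lies on a solid tail with at least one edge. In a regular network, $i$ is therefore diffuse. Given the variables $\xi_v$ preceding $i$, the value $\epsilon_{i'}$ is fixed and $\epsilon_i$ is atom-free. This proves the first claim.

For the second, fix solid paths $p$ from $i$ to $k$, $q$ from $j$ to $k$, $p'$ from $i'$ to $k'$, and $q'$ from $j$ to $k'$. Write $w$ for the product of weights along a path. For one of the finitely many such choices, (A.1) gives

$$\epsilon_i\prod_e c_e^{\,n_e}=\epsilon_{i'}>0,\qquad\text{where}\quad \prod_e c_e^{\,n_e}=\frac{w(p)\,w(q')}{w(p')\,w(q)}. \tag{A.2}$$

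Consider the sum of $n_e$ over edges leaving $i$ minus the sum over edges entering $i$. A path from $s$ to $t$ contributes $\pm(\mathbf 1\{s=i\}-\mathbf 1\{t=i\})$, according to whether it appears in the numerator or the denominator. The terms for $j,k,k'$ cancel, which leaves $1-\mathbf 1\{i'=i\}=1$. So some solid edge $e$ incident with $i$ has $n_e\ne0$.

The head of $e$ is $i$ or a later node. Hence, for fixed $\xi$, neither $\epsilon_i$ nor $\epsilon_{i'}$ depends on $c_e$. Given $\xi$ and the other weights, at most one value of $c_e$ solves (A.2). The solution set is jointly measurable in $(c,\xi)$, and Fubini's theorem completes the proof. $\square$

The next lemma is the familiar rectangle property of two-party communication protocols.

**Lemma A.5.** *Let $U_1,U_2$ be independent. Suppose that for each $l\le n$ there is $s\in\{1,2\}$ such that $T_l$ is a measurable function of $T_1,\dots,T_{l-1}$ and $U_s$. Then $U_1\perp\!\!\!\perp U_2\mid(T_1,\dots,T_n)$.*

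*Proof.* We use induction on $l$. Suppose $U_1\perp\!\!\!\perp U_2\mid T_{<l}$ and, say, $s=1$. Then $(U_1,T_l)\perp\!\!\!\perp U_2\mid T_{<l}$. Weak union gives $U_1\perp\!\!\!\perp U_2\mid T_{\le l}$. $\square$

## B PROOF OF THEOREM 3.5

### B.1 PROOF OF PARTS 1 AND 2

Assume $(A\perp_\diamond B\mid K)$. By Lemma A.4, it suffices to prove the independence when ties have probability zero. We split the values of $\mathbf X_K$ into finitely many patterns. On each pattern, we show that $\mathbf X_K$ agrees with a vector to which Lemma A.5 applies.

**Step 1: Fixing the values on $K$.** For $x\in[0,\infty)^K$, define recursively

$$\epsilon_v^x=g_v(\mathbf X^x_{\mathrm{dp}(v)},\xi_v),\qquad Y_v^x=\bigvee_{j\in\mathrm{sp}(v)}c_{jv}X_j^x\vee\epsilon_v^x,$$

where $X_v^x=x_v$ for $v\in K$ and $X_v^x=Y_v^x$ otherwise. Expanding along solid edges gives

$$Y_v^x=L_v(x)\vee\bigvee_{j\in S(v)}b_{jv}\epsilon_j^x. \tag{B.1}$$

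Here $L_v(x)$ is the maximum of $w(p)x_k$ over solid paths $p$ of positive length from some $k\in K$ to $v$ with no interior node in $K$. It is $0$ if there is no such path. Induction along the topological order gives three facts.

- (a) $\epsilon_v^x$ and $L_v(x)$ involve only the coordinates of $x$ that precede $v$.
- (b) $\mathbf X_K=x$ if and only if $Y_k^x=x_k$ for all $k\in K$. In that case $\epsilon_v^x=\epsilon_v$ and $Y_v^x=X_v$ for all $v$.
- (c) If a set $V'$ contains $D(v)$ for every $v\in V'$, then each $\epsilon_v^x$ with $v\in V'$ is a measurable function of $x$ and $\xi_{V'}$.

**Step 2: Patterns.** Let $S(K)=\bigcup_{k\in K}S(k)$. For $j\in S(K)$, put

$$u_j(x)=\min\{x_k/b_{jk}:k\in K,\ j\in S(k)\}.$$

By (B.1), $\epsilon_j\le u_j(\mathbf X_K)$. The *pattern* of $x$ consists of the set $K^\circ=\{k:x_k>L_k(x)\}$ and the sets

$$H_k=\{j\in S(k):u_j(x)=x_k/b_{jk}\},\qquad k\in K^\circ .$$

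There are finitely many patterns. Fix a pattern $\pi$ for which the event $\Omega_\pi=\{\mathbf X_K\text{ has pattern }\pi\}$ has positive probability. Join $k,k'\in K^\circ$ when $H_k\cap H_{k'}\ne\emptyset$, and call the connected components *classes*. For a class $C$, let $k_C$ be its first node and put $H_C=\bigcap_{k\in C}H_k$.

Consider an outcome in $\Omega_\pi$ without ties. By (B.1), every $k\in K^\circ$ has a *source* $i\in S(k)$ with $b_{ik}\epsilon_i=X_k>0$. Since $\epsilon_i\le u_i(\mathbf X_K)\le X_k/b_{ik}$, the source lies in $H_k$.

If $k\neq k'$ and $j\in H_k\cap H_{k'}$, then $X_k/b_{jk}=X_{k'}/b_{jk'}$. Any sources of $k$ and $k'$ thus satisfy the equation in (A.1), so they coincide. It follows that all nodes of a class $C$ have a common source, and it lies in $H_C$. In particular, $H_C\ne\emptyset$.

For $k\in C$ and $j\in H_C$, we have $b_{jk}/b_{jk_C}=X_k/X_{k_C}$. So the left side does not depend on $j$. Call this constant $\lambda_k$.

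**Step 3: Splitting the noise.** Let $j\in H_k\setminus\{k\}$, and let $j\to y$ be the first edge of a path attaining $b_{jk}$. We claim that $y\in H_k$.

If $y=k$, this holds because $u_k(x)=x_k$. Otherwise $y\notin K$. For each $k'\in K$ with $y\in S(k')$, we then have $j\in S(k')$ and $b_{jk'}\ge c_{jy}b_{yk'}$. For any $x$ with pattern $\pi$,

$$\frac{x_{k'}}{b_{yk'}}\ \ge\ \frac{c_{jy}\,x_{k'}}{b_{jk'}}\ \ge\ c_{jy}u_j(x)=\frac{x_k}{b_{yk}},$$

which proves the claim.

The sets $H_{k_C}$ of different classes are disjoint. We can therefore choose a routing $\rho$ that uses such first edges on each of them. Then $H_C\subseteq H_{k_C}\subseteq R_\rho(k_C)$.

Let $V_1$ be the union of $R(A)$ and all sets $R_\rho(k)$ that can be reached from $R(A)$ through a sequence of such sets with consecutive ones intersecting. Let $V_2$ be the union of $R(B)$ and the remaining sets $R_\rho(k)$. By Lemma A.1, $V_1$ and $V_2$ are disjoint. Their union contains $S(K)$, and each $H_C$ lies inside one of them. By Observation A.3, fact (c) applies to both.

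**Step 4: A surrogate for $\mathbf X_K$.** Define a random vector $T=(T_k)_{k\in K}$ on the whole probability space by

$$T_k=\begin{cases}L_k(T),&k\notin K^\circ,\\[2pt] \bigvee_{j\in H_C}b_{jk}\,\epsilon_j^T,&k=k_C,\\[2pt] \lambda_kT_{k_C},&k\in C\setminus\{k_C\}.\end{cases} \tag{B.2}$$

By (a), this is a recursion along the topological order. Each step uses earlier coordinates and at most one of $\xi_{V_1},\xi_{V_2}$. Lemma A.5 gives

$$\xi_{V_1}\perp\!\!\!\perp\xi_{V_2}\mid T. \tag{B.3}$$

For $s=1,2$, let $E_s$ be the event that $T$ has pattern $\pi$ and $\epsilon_j^T\le u_j(T)$ for all $j\in S(K)\cap V_s$. This event is determined by $T$ and $\xi_{V_s}$. We claim that, up to a null set,

$$\Omega_\pi=E_1\cap E_2,\quad\text{and } T=\mathbf X_K\text{ on this event}. \tag{B.4}$$

On $\Omega_\pi$ without ties, Step 2 and (b) show that $\mathbf X_K$ solves (B.2). So $T=\mathbf X_K$, and $E_1\cap E_2$ occurs.

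Conversely, on $E_1\cap E_2$, formula (B.1) gives $Y_k^T\le T_k$ for all $k\in K$. For $k\notin K^\circ$, equality holds because $T_k=L_k(T)$. For $k\in C$, take $j\in H_C$ attaining the maximum that defines $T_{k_C}$. Then $b_{jk}\epsilon_j^T=\lambda_kT_{k_C}=T_k$, so equality holds again. By (b), $\mathbf X_K=T$, and this vector has pattern $\pi$. This proves (B.4).

**Step 5: Factorization.** For bounded measurable $f,f'$, put

$$\varphi_f(T)=\mathbb E[f(Y_A^T)\mathbf 1_{E_1}\mid T],\qquad \psi_{f'}(T)=\mathbb E[f'(Y_B^T)\mathbf 1_{E_2}\mid T].$$

Since $S(a)\subseteq R(A)$ for $a\in A$, the vector $Y_A^T$ is a function of $T$ and $\xi_{V_1}$. Likewise, $Y_B^T$ is a function of $T$ and $\xi_{V_2}$. For bounded measurable $h$, (B.3) and (B.4) yield

$$\mathbb E[f(\mathbf X_A)f'(\mathbf X_B)h(\mathbf X_K)\mathbf 1_{\Omega_\pi}]=\mathbb E[\varphi_f(T)\psi_{f'}(T)h(T)].$$

Taking $f=f'=1$ shows that the law of $\mathbf X_K$ on $\Omega_\pi$ has density $\varphi_1\psi_1$ with respect to the law of $T$. Also, $\varphi_f\psi_{f'}$ vanishes where this density does. Since $\Omega_\pi$ is determined by $\mathbf X_K$, we obtain

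$$\mathbb E[f(\mathbf X_A)f'(\mathbf X_B)\mid\mathbf X_K]=\frac{\varphi_f}{\varphi_1}(\mathbf X_K)\,\frac{\psi_{f'}}{\psi_1}(\mathbf X_K)\quad\text{almost surely on }\Omega_\pi .$$

Setting $f'=1$ or $f=1$ identifies the two factors as $\mathbb E[f(\mathbf X_A)\mid\mathbf X_K]$ and $\mathbb E[f'(\mathbf X_B)\mid\mathbf X_K]$. The events $\Omega_\pi$ partition the probability space, so the independence follows. $\square$

### B.2 PROOF OF PART 3

We prove a slightly more precise statement, which is also used in Theorem 4.1.

**Proposition B.1.** *Suppose $(A\perp_\diamond B\mid K)$ fails, and let $\theta=10^{-n}$ with $n=|V|$. There are functions $g_v$ and a non-empty open set of weights with the following properties.*

- *All nodes are diffuse, and $g_v$ uses a dashed parent $i$ only through $\mathbf 1\{X_i>\theta\}$.*
- *The variables $\mathbf 1\{\bigvee_{a\in A}X_a>\theta\}$ and $\mathbf 1\{\bigvee_{b\in B}X_b>\theta\}$ are fair bits, and they are not independent given $\mathbf X_K$.*

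*Proof.* Take a sequence as in Lemma A.1(iii) with $m$ minimal, and denote its sets by $R_0,\dots,R_{m+1}$. By minimality, the $k_i$ are distinct and non-consecutive sets are disjoint. For $0\le i\le m$, choose $r_i\in R_i\cap R_{i+1}$. Then $r_i$ lies in no other set of the sequence.

**The model.** Choose the weights of the solid edges anywhere in the following intervals:

- $(0,\theta/3)$ for edges leaving $K$;
- $(0.9^{1/n},1)$ for edges of $\rho$;
- $(0.1,0.2)$ for all other solid edges.

From the $\xi_v$, extract independent variables $U_v$, uniform on $(0,1)$, and independent fair bits $\beta_0,\dots,\beta_m$, where $\beta_i$ comes from $\xi_{r_i}$.

For $k\in K\setminus\{k_1,\dots,k_m\}$, put $\epsilon_k=2+U_k$. Call any other node $v$ *high* if $v=r_i$ and $\beta_i=1$ for some $i$, or if a dashed parent outside $K$ exceeds $\theta$. Put $\epsilon_v=1+U_v$ if $v$ is high, and $\epsilon_v=\theta U_v$ otherwise.

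**Which nodes are high.** All variables are smaller than $3$, so $L_v(\mathbf X_K)<\theta$. Also $\theta<b_{jv}\le1$ for $j\in S(v)$. By (B.1), a node $v\notin K$ has $X_v>\theta$ exactly when $S(v)$ contains a high node. The condition on dashed parents therefore says that $D(v)$ contains a high node.

By Observation A.3 and induction, the set of high nodes in $R_l$ depends only on the bits $\beta_i$ with $r_i\in R_l$. It is empty if these bits are zero.

Now suppose $\beta_i=1$, and follow a path that witnesses $r_i\in R_l$. The heads of its dashed edges are high, one after another. So the first node of its final solid part is high. For $l=0$ and $l=m+1$, this gives

$$\mathbf 1\Big\{\bigvee_{a\in A}X_a>\theta\Big\}=\beta_0,\qquad \mathbf 1\Big\{\bigvee_{b\in B}X_b>\theta\Big\}=\beta_m.$$

For $1\le i\le m$, let $N_i\subseteq R_i$ consist of $k_i$ and the nodes from which the edges of $\rho$ lead to $k_i$. These sets are disjoint. The high nodes of $N_i$ are determined by $(\beta_{i-1},\beta_i)$, and there is at least one exactly when $\beta_{i-1}\vee\beta_i=1$.

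**The conditional law.** For $k\in K\setminus\{k_1,\dots,k_m\}$ we have $X_k=2+U_k$, since all other terms in (B.1) are smaller than $2$.

For $k=k_i$, a node $j\in S(k_i)\setminus N_i$ contributes less than $0.4$ to (B.1), because each of its paths uses an edge outside $\rho$. A node of $N_i$ that is not high contributes less than $\theta$. A high node $j\in N_i$ contributes $b_{jk_i}(1+U_j)$, which is uniform on $(b_{jk_i},2b_{jk_i})$ with $0.9<b_{jk_i}\le1$.

Given all the bits, the law of $(X_{k_1},\dots,X_{k_m})$ restricted to the box $(1,1.8)^m$ therefore has a density of the form

$$\prod_{i=1}^m f_i(x_i;\beta_{i-1},\beta_i).$$

Here $f_i(x;0,0)=0$. The other three values are positive, being densities of maxima of independent uniform variables whose ranges contain $(1,1.8)$. The remaining coordinates of $\mathbf X_K$ are independent of the bits and of the variables $U_j$ used here.

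On the box, the conditional probability table of $(\beta_0,\beta_m)$ given $\mathbf X_K$ is thus proportional to

$$\prod_{i=1}^m\begin{pmatrix}0&f_i(x_i;0,1)\\ f_i(x_i;1,0)&f_i(x_i;1,1)\end{pmatrix}.$$

For $m=0$ this is the identity matrix. Every factor is invertible, so the table has rank two. Independence would require rank one. The box has positive probability, which completes the proof. $\square$

### B.3 PROOF OF PART 4

Backward searches from $K$, $A$ and $B$ find the soft edges, the rigid edges, $R(A)$ and $R(B)$ in linear time. Condition (ii) of Lemma A.1 asks for a path with forbidden transitions. Following the approach of Szeider [2003] to such problems, we reduce it to matching.

For each $v\in V$, take two vertices $v^+,v^-$ joined by a matching edge. Add two unmatched vertices $\alpha,\omega$ and the following non-matching edges:

- for each soft edge $j\to y$, join both copies of $j$ to both copies of $y$;
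- for each rigid edge $j\to y$, join $j^-$ to both copies of $y$;
- join $\alpha$ to both copies of each node in $R(A)$, and $\omega$ to both copies of each node in $R(B)$.

An alternating path from $\alpha$ to $\omega$ enters each pair it visits through one copy and leaves through the other. A rigid edge leaving $v$ must use $v^-$, so the path projects to a path as in (ii). Conversely, a path as in (ii) lifts to an alternating path: at each node $v$, assign $v^-$ to the outgoing rigid edge if there is one.

The auxiliary graph has size $O(|V|+|E|)$. A single search for an augmenting path by the algorithm of Edmonds [1965] takes linear time in the implementation of Gabow and Tarjan [1985]. $\square$

There is also a reduction in the opposite direction. Take an undirected graph and a matching that misses exactly two vertices $a,b$. Replace each edge $e=xy$ by $x\to k_e\leftarrow y$, with both arrows dashed if $e$ is in the matching and solid otherwise. Given all the nodes $k_e$, the $\diamond$-connecting paths from $a$ to $b$ correspond exactly to the augmenting paths.

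## C PROOF OF COROLLARY 4.2

Let $\mathcal G$ be the union of the two post-intervention graphs, with exactly the edges into $Z$ dashed. Put $K=Z\cup B$ for Rule 2 and $K=B$ for Rule 3. In the first case, neither a node of $Z$ nor a new hidden parent lies on a solid tail of positive length, so both networks are regular for $K$. By Theorem 4.1, it suffices to show that the hypothesis of the $\sigma^*$-rule implies $(A\perp_\diamond F\mid K)$ in $\mathcal G_F$.

Suppose $\pi$ is a $\diamond$-connecting path from $a\in A$ to $F$. Call a node *marked* if it lies in $Z$ or starts a tail that meets $Z$. Every soft edge leaves a marked node. The neighbour of $F$ on $\pi$ is marked, so there is a first marked node $v$ on $\pi$, counted from $a$.

If $v\in Z$, put $z=v$ and let $\pi'$ be the part of $\pi$ from $a$ to $v$. Otherwise, extend this part along a tail from $v$ that meets $Z$, up to its first node $z\in Z$. The appended nodes are marked, so $\pi'$ is a path.

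All colliders of $\pi'$ precede $v$, and no soft edge lies between two of them. So there is at most one. If there is one, it is unmarked, and hence has a tail that avoids $Z$ and ends in $B$. The other interior nodes of $\pi'$ lie outside $K$. Thus $\pi'$ is $*$-connecting from $a$ to $z$ given $B$.

Among the edges of $\pi'$ and of the collider's tail, only the last edge of $\pi'$ touches $Z$. All these edges therefore belong to one of the two post-intervention graphs. It remains to check that the last edge survives the deletion prescribed by the rule.

*Rule 2.* The last edge points into $z$. This holds by construction if $v\notin Z$. If $v=z$, it holds because $z$ is an interior node of $\pi$ in $K$, and hence a collider of $\pi$. So the edge survives the deletion of the edges out of $Z$.

*Rule 3.* An edge pointing out of $z$ survives. Suppose the last edge points into $z$. If $v\notin Z$, then $z$ lies on a tail, so $z\in\mathrm{An}(B)$. If $v=z$, follow $\pi$ onward from $z$ as long as its edges point forward. The final edge of $\pi$ points away from $F$, so we stop at a collider of $\pi$, and again $z\in\mathrm{An}(B)$. Hence $z\notin Z(B)$, and the edge survives.

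In both cases $\pi'$ contradicts the hypothesis of the $\sigma^*$-rule. $\square$
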